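# Diffusive SVRG: The Cost of Escaping Saddle Points in Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Stabilized SVRG (Ge et al., 2019) reaches a point with gradient norm at most $\epsilon$ and Hessian at least $-\gamma I$, for $\gamma\asymp\sqrt\epsilon$, on an average of $n$ nonconvex functions. Its running time contains a term $n/\gamma^3$ for escaping saddle points. Under the same assumptions, we show that in dimension $d$, for every $\gamma\lesssim\sqrt\epsilon$,
$$\widetilde O\left(nd+\frac{\min\{n^{3/4}d^{1/2},\,n\}}{\epsilon^{3/2}}+\min\Big\{\frac{\sqrt n\,d}{\epsilon\gamma},\ \frac{n^{5/6}d^{1/3}}{\epsilon^{1/3}\gamma^{7/3}}\Big\}+\frac{\min\{d,\ n^{4/5}d^{1/5}\}}{\gamma^3}\right)\tag{1}$$
stochastic gradients suffice. The coefficient of $\gamma^{-3}$ is at most $d$, however large $n$ is. The bound is optimal up to logarithms in the model where a component Hessian is charged as $d$ gradients and the ambient dimension is unrestricted. In particular, the complexity with a second-order oracle is $\widetilde\Theta(n+n^{3/4}\epsilon^{-3/2}+\gamma^{-3})$.

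## 1 Introduction

In many nonconvex learning problems the local minima are good solutions and the saddle points are not. An algorithm must then meet two tolerances: $\epsilon$ for the gradient and $\gamma$ for negative curvature. The flatter the saddle points are, the smaller $\gamma$ has to be.

We study finite sums $f=\frac1n\sum_i f_i$. For $\gamma\asymp\sqrt\epsilon$, Ge et al. (2019) proved the bound $\widetilde O(n^{2/3}\epsilon^{-2}+n\epsilon^{-3/2})$ for Stabilized SVRG, and Li (2019) replaced $n^{2/3}$ by $\sqrt n$. The best dimension-free rate is
$$\widetilde O\big(n+\min\{\sqrt n\,\epsilon^{-2},\ n^{3/4}\epsilon^{-7/4}\}\big)$$
(Agarwal et al., 2017; Fang et al., 2018; Q. Zhou, 2026). Q. Zhou proves it optimal under averaged smoothness.

In moderate dimension one can also form component Hessians, at about $d$ gradients each. Shen et al. (2019) and Chayti et al. (2023) combine Hessians with variance reduction. For first-order stationarity with a second-order oracle, the tight rate is $n+n^{3/4}\epsilon^{-3/2}$ (Zhou and Gu, 2022; Wu et al., 2026a). For a single function, reusing old Hessians (Doikov et al., 2023) leads to a first-order stationary point in $\widetilde O(d+d^{1/3}\epsilon^{-3/2})$ gradients (Adil et al., 2025; Chen et al., 2025). Wu et al. (2026b) give lower bounds for that tradeoff between gradients and Hessians.

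What does the curvature guarantee itself cost? A method designed for $\gamma\asymp\sqrt\epsilon$ reaches a smaller $\gamma$ by lowering its gradient tolerance to $\gamma^2$. We show that this is wasteful. A negative curvature step may be given a random sign, and then $m$ such steps travel only about $\sqrt m$ step lengths. The snapshots of a variance reduction scheme therefore stay useful for much longer. This gives (1), which Table 1 compares with earlier work.

| Algorithm | Stochastic gradients, up to logarithms |
|---|---|
| Stabilized SVRG (Ge et al., 2019) | $n^{2/3}\gamma^{-4}+n\gamma^{-3}$ |
| SSRGD (Li, 2019) | $\sqrt n\,\gamma^{-4}+n\gamma^{-3}$ |
| SPIDER-SFO$^+$ (Fang et al., 2018) | $\sqrt n\,\epsilon^{-1}\gamma^{-2}+\gamma^{-5}$ |
| FastCubic with Neon2 (Agarwal et al., 2017; Allen-Zhu and Li, 2018) | $n^{3/4}\gamma^{-7/2}+n\gamma^{-3}$ |
| PathVR, using Hessian-vector products (Q. Zhou, 2026) | $\sqrt n\,\gamma^{-4}+\gamma^{-5}$ |
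| Stochastic trust region (Shen et al., 2019) | $\min\{n+\sqrt n\,d,\ n^{3/4}d\}\,\gamma^{-3}$ |
| Variance-reduced cubic Newton (Chayti et al., 2023) | $\min\{(nd)^{4/5},\ n\sqrt d\}\,\gamma^{-3}$ |
| **Diffusive SVRG** | $n^{3/4}d^{1/2}\epsilon^{-3/2}+\sqrt n\,d\,\epsilon^{-1}\gamma^{-1}+d\gamma^{-3}$ |
| **Lazy Diffusive SVRG** | $n^{5/6}d^{1/3}\epsilon^{-1/3}\gamma^{-7/3}+(n+n^{4/5}d^{1/5})\gamma^{-3}$ |

*Table 1: Bounds for $\gamma\le\sqrt\epsilon$, with constant smoothness and initial gap. Initialization costs ($n$ or $nd$) are omitted. Methods with a single tolerance are run at accuracy $\gamma^2$.*

For example, take $n=1/\epsilon$ and $d=\epsilon^{-1/4}$. At $\gamma=\epsilon^{1/2}$, Stabilized SVRG costs $\epsilon^{-8/3}$ and the best earlier row costs $\epsilon^{-5/2}$. We reach the stronger tolerance $\gamma=\epsilon^{5/8}$ at cost $\epsilon^{-19/8}$. At $\gamma=\epsilon$, the cost falls from $\epsilon^{-4}$ to $\epsilon^{-13/4}$.

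Our results count queries. The algorithms store and factor matrices, so they are heavier than Stabilized SVRG, and for very large $d$ the dimension-free methods remain better.

## 2 Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For symmetric $H$, let $|H|=(H^2)^{1/2}$. The letters $c,C$ denote positive universal constants. The symbols $\widetilde O,\widetilde\Omega$ suppress powers of logarithms of the parameters, including the dimension and the inverse failure probability.

Fix a smooth, concave, nondecreasing function $\varphi$ with $\varphi(t)=t$ on $[0,1]$ that is constant on $[2,\infty)$. The retraction
$$\pi_R(w)=R\,\varphi(\|w\|/R)\,w/\|w\|$$
is the identity for $\|w\|\le R$ and has norm at most $2R$. Its $j$-th derivative is $O(R^{1-j})$ for $1\le j\le3$.

### 2.2 Finite-Sum Objective and Stationary Points

**Assumption 1.** The Hessian of $f=\frac1n\sum_if_i$ is $\rho$-Lipschitz on $\mathbb R^d$. Each $\nabla^2f_i$ is $\rho'$-Lipschitz, where $\rho'\ge\rho$. The initial point satisfies $f(x_0)-\inf f\le\Delta$.

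Ge et al. also assume that each $\nabla f_i$ is $L$-Lipschitz. Our upper bounds do not use this.

**Definition 1.** A point $x$ is *$(\epsilon,\gamma)$-stationary* if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\gamma I$.

A query for the value and gradient of one component costs $1$. A query that also returns its Hessian costs an integer $D\ge1$. Our algorithms only need a symmetric matrix $H_i(x)$, determined by $(i,x)$, with
$$\|H_i(x)-\nabla^2f_i(x)\|\le\gamma/100 .$$
Symmetrized forward differences with spacing $\gamma/(50\rho'\sqrt d)$ provide one. **So with gradients alone we may take $D=d+1$.** A second-order oracle corresponds to $D=1$.

We write
$$T=\frac{\rho^2\Delta}{\gamma^3},\qquad \omega=\frac{\rho\epsilon}{\gamma^2},\qquad \nu=\max\Big\{1,\frac{\sqrt n\rho}{\rho'}\Big\},\qquad \theta_1=\frac D{\nu^2},\qquad \theta_2=\frac D{\nu\omega},$$
and $m(u)=\min\{u^2,\omega u\}$. We assume $T\ge1$ and $\omega\ge1$. The setting of Ge et al. is $\omega=1$.

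## 3 Our Algorithms: Diffusive SVRG and Lazy Diffusive SVRG

### 3.1 Diffusive SVRG

The first algorithm keeps nested snapshots $y_0,\dots,y_A$, as in SNVRG (Zhou et al., 2018a). It replaces a snapshot when the iterate has moved far enough from it. Gradient differences are corrected by stored Hessians, as in Zhou et al. (2018b). Random signs for curvature steps are standard; see Allen-Zhu and Li (2018) and Arjevani et al. (2020).

Put $r=\gamma/(8\rho')$ and $\omega'=\rho'\epsilon/\gamma^2$. Let $U=2^A\ge2$ be the smallest power of two with $U^2\ge\sqrt nD\omega'$. Let $\iota=CA^2\log(2d/p)$, where $p$ is the failure probability allowed per step.

> **Algorithm 1 (Diffusive SVRG).** For $t=0,1,\dots$:
>
> 1. Let $a$ be the largest level in $\{1,\dots,A\}$ with $\|x_t-y_a\|>2^ar$. Take $a=0$ if there is none, and $a=A$ if $t=0$.
> 2. If $a=A$, store all $S_i=H_i(x_t)$ and their mean $S$. Set $g=\nabla f(x_t)$ and $H=S$.
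> 3. If $a<A$, put $w=x_t-y_{a+1}$. Draw uniform i.i.d. batches $I,I'$ of sizes $\lceil\iota(2^aU/\omega')^2\rceil$ and $\lceil\iota4^a\rceil$, using all of $[n]$ instead when a size is at least $n$. Set
> $$g=g^{(a+1)}+Sw+\operatorname{avg}_{i\in I}\big(\nabla f_i(x_t)-\nabla f_i(y_{a+1})-S_iw\big),$$
> $$H=H^{(a+1)}+\operatorname{avg}_{i\in I'}\big(H_i(x_t)-H_i(y_{a+1})\big).$$
> 4. Set $(y_b,g^{(b)},H^{(b)})=(x_t,g,H)$ for all $b\le a$.
> 5. If $\lambda_{\min}(H)\le-\gamma/2$, set $x_{t+1}=x_t\pm rv$, with $v$ a unit bottom eigenvector and a fair random sign.
> 6. Otherwise let $s$ minimize $g^\top s+\frac12s^\top Hs$ over $\|s\|\le r$. If $\|g+Hs\|\le\epsilon/2$, output $x_t+s$. If not, set $x_{t+1}=x_t+s$.

Both of our algorithms are restarted when they exceed a fixed budget (Section 4.4).

**Theorem 1.** *Under Assumption 1, Algorithm 1 outputs an $(\epsilon,\gamma)$-stationary point with high probability at cost*
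$$\widetilde O\Big(nD+\frac{n^{3/4}\sqrt{D\rho'}\,\Delta}{\epsilon^{3/2}}+\frac{\sqrt n\,D\rho'\Delta}{\epsilon\gamma}+\frac{D\rho'^2\Delta}{\gamma^3}\Big).$$

Suppose $\rho'=O(\rho)$ and $d\le\sqrt n$. Then $\widetilde O(nd+n^{3/4}\sqrt{d\rho}\,\Delta\epsilon^{-3/2})$ gradients give $\gamma=d^{1/2}n^{-1/4}\sqrt{\rho\epsilon}$, where Stabilized SVRG guarantees $\gamma=\sqrt{\rho\epsilon}$.

### 3.2 Lazy Diffusive SVRG

When Hessians are expensive, we keep a single snapshot and use gradients in between. The routine $\mathrm{Search}(x,g,\delta)$ of Lemma 3 uses the stored matrices $S_i$ and returns either a step or $\bot$. Here we put
$$r=\gamma/(8\rho),\qquad k=\max\{1,\theta_1^{1/5},\theta_2^{1/3}\},\qquad U=\nu k^2 .$$

> **Algorithm 2 (Lazy Diffusive SVRG).** For $t=0,1,\dots$:
>
> 1. If $t=0$ or $\|x_t-y\|>Ur$, set $y=x_t$ and store all $S_i=H_i(y)$.
> 2. If $\mathrm{Search}(x_t,0,\gamma/4)$ returns $s$, set $x_{t+1}=x_t\pm s$ with a fair random sign.
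> 3. Otherwise compute $g=\nabla f(x_t)$ and put $\delta=\epsilon/(16r)$. If $\mathrm{Search}(x_t,g,\delta)$ returns $s$, set $x_{t+1}=x_t+s$.
> 4. If both calls return $\bot$, output $x_t-\big(\frac1n\sum_iH_i(x_t)+6\delta I\big)^{-1}g$.

**Theorem 2.** *Under Assumption 1 with $\rho'\le\sqrt n\rho$, Algorithm 2 outputs an $(\epsilon,\gamma)$-stationary point with high probability at cost*
$$\widetilde O\big(nD+nT\max\{1,\theta_1^{1/5},\theta_2^{1/3}\}\big).$$

### 3.3 Optimality

Our main theorem concerns the quantity
$$\mathcal Q=nD+nT\left(\frac{\min\{1,\sqrt{D/\nu}\}}{\omega^{3/2}}+\min\{\theta_2,\theta_2^{1/3}\}+\min\{\theta_1,\theta_1^{1/5}\}\right).$$
For constant $\rho,\rho',\Delta$ and $D\asymp d$, this is (1).

**Theorem 3.**

1. *Under Assumption 1, an $(\epsilon,\gamma)$-stationary point can be found with high probability at cost $\widetilde O(\mathcal Q)$.*
2. *Fix any $n,D\ge1$, $\rho'\ge\rho$, $\omega\ge1$ and $T\ge C$. There is a dimension $d$, polynomial in $nDT\omega$, in which every randomized algorithm that succeeds with probability $2/3$ under Assumption 1 has worst-case cost $\widetilde\Omega(\mathcal Q)$. The hard components are $L$-smooth, with $L/\gamma$ polynomial in $nDT\omega$.*

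The dimension in part 2 is larger than $D$. It therefore does not exclude a gradient method that exploits a small dimension in some way other than by forming Hessians.

## 4 Overview of Proof Techniques

Let $r=\gamma/(8\rho)$, so that $\gamma r\le\epsilon/8$. In the analysis of Algorithm 1 we take $\rho=\rho'$, which is a valid Lipschitz constant for $\nabla^2f$. Then $\omega=\omega'$.

Both algorithms make two kinds of moves, each with $\|s\|\le r$:

- A *curvature move* goes to $x\pm s$ with a fair sign, where $\frac12\big(f(x+s)+f(x-s)\big)\le f(x)-\gamma r^2/24$.
- A *gradient move* goes to $x+s$, where $f(x+s)\le f(x)-\epsilon r/80$.

### 4.1 Exploiting Random Signs

Gradient moves can line up, but there are few of them. Curvature moves are numerous, but they form a martingale.

**Lemma 1.** *Consider a process that makes these moves until a bounded stopping time and is constant afterwards. Its expected number of moves is $O(T)$. For any stopping times $\tau_0\le\tau_1\le\cdots$ and any $u\ge1$, the expected number of $j$ with $\|x_{\tau_{j+1}}-x_{\tau_j}\|>ur$ is*
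$$O\Big(\frac T{u^2}+\frac T{\omega u}\Big).$$

A bound by path length alone would give $T/u$.

### 4.2 Making Moves

The next two lemmas show that the algorithms can find their moves. Lemmas 1–3 are proved in Appendix A.

**Lemma 2.** *Except with probability $p$ per iteration, Algorithm 1 maintains*
$$\|g-\nabla f(x_t)\|\le\epsilon/16,\qquad \|H-\nabla^2f(x_t)\|\le\gamma/8 .$$
*Under these bounds it makes a curvature move, makes a gradient move, or outputs an $(\epsilon,\gamma)$-stationary point.*

For Algorithm 2 we precondition by the old Hessian, an idea used by Adil et al. (2025). We also use the classical reduction of a trust-region problem to the eigenvalue problem of a bordered matrix (Rendl and Wolkowicz, 1997).

**Lemma 3.** *Suppose $\|\nabla^2f_i-S_i\|\le\ell$ on the ball of radius $2r$ about $x$ for all $i$, and $0<\delta\le\ell/3$. Write $\mathcal H=\nabla^2f(x)$. There is a routine $\mathrm{Search}(x,g,\delta)$ that uses $\widetilde O(n+n^{3/4}\sqrt{\ell/\delta})$ gradients and, with probability $1-p$, does one of the following:*

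- *it returns $s$ with $\|s\|\le r$ and $g^\top s+\frac12s^\top\mathcal Hs\le-\delta r^2/4$;*
- *it returns $\bot$, and then $\mathcal H\succeq-3\delta I$ and $\|(\mathcal H+6\delta I)^{-1}g\|\le r$.*

*When its calls succeed, each iteration of Algorithm 2 makes a curvature move, makes a gradient move, or outputs an $(\epsilon,\gamma)$-stationary point.*

### 4.3 Hiding Negative Curvature

The hard instance has $E$ epochs, each with $J$ consecutive saddles. An escape direction passes through many layers joined by hidden rotations. The components carry noisy copies of these rotations, so following the direction takes $k$ rounds of order $n$ gradients each. Order $n$ Hessians expose a whole epoch, but the next epoch only appears after a ramp of length $u$. The ramp uses up $m(u)$ of the initial gap, which matches Lemma 1.

Let $\lambda=\lceil C\log(2nDT\omega)\rceil$.

**Lemma 4.** *Let $E,J,k\ge1$ be integers and $1\le s\le u$, all bounded by a fixed polynomial in $nDT\omega\lambda$. Put $l=3k\lambda$ and $K=20m(s)/s^2$. Suppose that $E=1$ or $u\ge\nu Kl^2$, and that*
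$$EJ\,m(s)+(E-1)\,m(u)\le cT .$$
*Then, in the setting of Theorem 3(2), the worst-case cost is at least $\frac n4E\min\{D,Jk\}$.*

Appendices B and C prove this lemma. The construction builds on several earlier ones:

- randomly embedded chains (Carmon et al., 2020);
- chains of saddles (Arjevani et al., 2020);
- chains with quadratic blocks (D. Zhou, 2026; Q. Zhou, 2026);
- components that each carry a weak signal (Peng et al., 2026).

### 4.4 Proof of Main Theorems

**Restarts.** Stop a run at its output, at the first failed estimate or search, or after $CT$ moves. A failure is determined before that iteration's sign is drawn, so Lemma 1 applies. Below we bound the expected cost of this stopped run.

The actual algorithm restarts from $x_0$ after $CT$ moves, or when it would exceed $C$ times that cost bound. By Markov's inequality, a run reaches a limit without any failure with probability at most $1/2$. For failure probability $\zeta$, allow $\lceil\log_2(2/\zeta)\rceil$ runs and take $p=c\zeta/(T\log(2/\zeta))$. With probability $1-\zeta$, nothing fails and some run produces an output, which is then correct.

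**Proof of Theorem 1.** Apply Lemma 1 to the successive times at which $y_a$ is replaced. Apart from $t=0$, level $a$ is selected $O(T/u^2+T/(\omega u))$ times in expectation, where $u=2^a$. For $a=0$ this is the bound on the number of moves.

We use $\min\{n,b^2\}\le\sqrt n\,b$ and $U^2\asymp\sqrt nD\omega$. Up to logarithms, the costs are as follows.

- Hessians at a level $a<A$ cost $D\min\{n,u^2\}\big(\frac T{u^2}+\frac T{\omega u}\big)\le DT\big(1+\frac{\sqrt n}\omega\big)$.
- Gradients at a level $a<A$ cost at most $T\big(1+\frac{U^2}{\omega^2}+\frac{\sqrt nU}{\omega^2}\big)$.
- The top level costs $nD\big(1+\frac T{U^2}+\frac T{\omega U}\big)$.

The total is
$$\widetilde O\big(nD+T(n^{3/4}\sqrt D\,\omega^{-3/2}+\sqrt nD/\omega+D)\big).$$
Substituting $T=\rho'^2\Delta/\gamma^3$ and $\omega=\rho'\epsilon/\gamma^2$ gives the claim. ∎

**Proof of Theorem 2.** Within distance $2r$ of $x_t$,
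$$\|\nabla^2f_i-S_i\|\le\rho'(U+2)r+\gamma/100\le U\gamma\rho'/\rho=\sqrt n\,k^2\gamma .$$
Use Lemma 3 with $\ell=\max\{3\delta,\sqrt nk^2\gamma\}$. Both calls have $\delta\ge\gamma/4$, so each costs $\widetilde O(nk)$. By Lemma 1, the expected cost of snapshots after the first is
$$O\big(nT(\theta_1/k^4+\theta_2/k^2)\big)=O(nTk).$$
The first snapshot and the output step cost $O(nD)$. ∎

**Proof of Theorem 3(1).** If $\rho'>\sqrt n\rho$, treat $f$ as a single component and pay $n$ queries for each of its queries. This leaves $\nu=1$ and $\mathcal Q/n$ unchanged. So assume $\rho'\le\sqrt n\rho$.

If $\max\{\theta_1,\theta_2\}>1$, Theorem 2 gives the bound. Otherwise Theorem 1 gives
$$\widetilde O\big(nD+nT(\sqrt{D/\nu}\,\omega^{-3/2}+\theta_2+\theta_1)\big).$$
When $D>\nu$, the first term in the inner parentheses is at most $\theta_2$. Hence this is $\widetilde O(\mathcal Q)$. ∎

**Proof of Theorem 3(2).** Lemma 4 with $E=J=s=u=1$ and $k=D$ gives $\Omega(nD)$.

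Now take any $J,k,s$ with $Jk\ge D$, and set
$$u=\max\{s,\nu Kl^2\},\qquad \Gamma=Jm(s)+m(u),\qquad E=\lfloor cT/\Gamma\rfloor .$$
Lemma 4 gives $\Omega(nDT/\Gamma)$. If $E=0$, this follows from $\Omega(nD)$ instead. We make two choices.

First let $s=1$, $k=\lceil\max\{\theta_1^{1/5},\theta_2^{1/3}\}\rceil\le D$ and $J=\lceil D/k\rceil$. Then $\Gamma=\widetilde O(D/k+m(\nu k^2))$, and the lower bound is
$$\widetilde\Omega\big(nT\min\{k,\ \max\{\theta_1/k^4,\ \theta_2/k^2\}\}\big).$$
The minimum equals $\max\{\theta_1,\theta_2\}$ if both are at most $1$, and it is $\Omega(k)$ otherwise. This gives the last two terms of $\mathcal Q$.

Second, relax $\gamma$ to $\sqrt{\rho\epsilon}$, which turns $(T,\omega)$ into $(T\omega^{-3/2},1)$. Take $k=1$, $J=D$ and $s=\max\{1,\sqrt{\nu/D}\}$. Then $\Gamma=\widetilde O(Ds+\nu/s)=\widetilde O(Ds)$. In the original parameters the lower bound is $\widetilde\Omega(nT\omega^{-3/2}/s)$, which is the remaining term. ∎

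## 5 Conclusion

We determined, up to logarithms, the cost of $(\epsilon,\gamma)$-stationarity for finite sums for all $\gamma\le\sqrt{\rho\epsilon}$, every ratio $\rho'/\rho$, and every price of a Hessian. Escaping saddle points is cheaper than single-tolerance bounds suggest, because curvature moves diffuse. It remains open whether gradient methods in dimension exactly $d$ can improve the powers of $d$ in the curvature terms of (1).

## A Proofs for the Algorithms

**Proof of Lemma 1.** Let $N_c$ and $N_g$ count curvature and gradient moves. Summing the expected decreases gives
$$\frac{\gamma r^2}{24}\,\mathbb EN_c+\frac{\epsilon r}{80}\,\mathbb EN_g\le\Delta .$$
Thus $\mathbb EN_c=O(T)$ and $\mathbb EN_g=O(T/\omega)$.

Let $M_t$ be the sum of the curvature moves before time $t$. It is a martingale, so
$$\mathbb E\sum_j\|M_{\tau_{j+1}}-M_{\tau_j}\|^2\le r^2\,\mathbb EN_c .$$
An interval with displacement above $ur$ either changes $M$ by more than $ur/2$ or contains more than $u/2$ gradient moves. The expected number of such intervals is at most $4\,\mathbb EN_c/u^2+2\,\mathbb EN_g/u$. ∎

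**Proof of Lemma 2.** In step 3 we have $\|w\|\le2^{a+1}r$, and both $x_t$ and $y_{a+1}$ lie within $Ur$ of $y_A$. Each sampled Hessian difference therefore has norm at most $2^a\gamma$. Each sampled gradient term has norm at most
$$(\rho Ur+\gamma/100)\,2^{a+1}r\le 2^aU\epsilon/\omega .$$
By Fact 1 (Appendix D), with probability $1-p$ the two sampling errors are at most $\gamma/(16A)$ and $\epsilon/(16A)$.

By induction, an estimate at level $b$ contains at most $A-b$ sampling errors, measured against $\nabla f(y_b)$ and $\frac1n\sum_iH_i(y_b)$. Adding the Hessian bias $\gamma/100$ gives the stated bounds.

In step 5 we have $v^\top\nabla^2f(x_t)v\le-3\gamma/8$. The average change in $f$ is at most $-3\gamma r^2/16+\rho r^3/6=-\gamma r^2/6$.

In step 6 the trust-region optimality conditions give $\mu\ge0$ with
$$g+Hs=-\mu s,\qquad H+\mu I\succeq0,\qquad \mu(r-\|s\|)=0 .$$
If $\|g+Hs\|>\epsilon/2$, the model value is at most $-\mu r^2/2\le-\epsilon r/4$. The true change is then at most
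$$-\epsilon r/4+\epsilon r/16+\gamma r^2/16+\rho r^3/6\le-\epsilon r/6 .$$
Otherwise the output has gradient norm at most $\epsilon/2+\epsilon/16+\gamma r/8+\rho r^2/2\le\epsilon$. Its smallest Hessian eigenvalue is at least $-\gamma/2-\gamma/8-\rho r\ge-\gamma$. ∎

**Proof of Lemma 3.** Let $S=\frac1n\sum_iS_i$, $P=I+|S|/\ell$ and $M=P^{-1/2}$. Then $\|M\|\le1$, $\|MSM\|\le\ell$ and $\|M\mathcal HM\|\le2\ell$.

If $\|Mg\|\ge2\ell r$, return $s=-rM^2g/\|Mg\|$. Its model value is at most $-r\|Mg\|+\ell r^2\le-\ell r^2$.

Otherwise put $e_i(s)=f_i(x+s)-\nabla f_i(x)^\top s-\frac12s^\top S_is$, and define on $\mathbb R^{d+1}$
$$G_i(w,t)=e_i(M\pi_r(w))+\tfrac12w^\top MSMw+t\langle Mg,w\rangle/r .$$
For $\|s\|\le2r$ we have $\|\nabla e_i\|\le2\ell r$ and $\|\nabla^2e_i\|\le\ell$. So $G_i$ is $O(\ell)$-smooth with $O(\rho'+\ell/r)$-Lipschitz Hessian, and its gradient costs two queries. The mean Hessian at the origin is
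$$\begin{pmatrix}M\mathcal HM&Mg/r\\ (Mg)^\top/r&0\end{pmatrix}.$$
Run the routine of Fact 2 at the origin with tolerance $\delta$.

If it returns a unit vector $(w,t)$, return $s=\pm rMw$ with the sign that makes $g^\top s\le0$. Since $|t|\le1$,
$$g^\top s+\tfrac12s^\top\mathcal Hs\le\tfrac{r^2}2\big(w^\top M\mathcal HMw+2t\langle Mg,w\rangle/r\big)\le-\delta r^2/4 .$$

If it returns $\bot$, so do we. In that case, for all $s$ and $t$,
$$s^\top\mathcal Hs+2t\,g^\top s/r\ge-\delta(s^\top Ps+t^2).\tag{2}$$
Suppose $\mathcal Hv=-\mu v$ with $\|v\|=1$ and $\mu>0$. Then $v^\top|S|v\le\|Sv\|\le\mu+\ell$. Taking $(s,t)=(v,0)$ in (2) gives $\mu\le2\delta+\mu/3$, so $\mathcal H\succeq-3\delta I$.

It follows that $S\succeq-2\ell I$, and hence $|S|\preceq S+4\ell I\preceq\mathcal H+5\ell I$. With $\mathcal K=\mathcal H+6\delta I\succeq3\delta I$, we obtain
$$\mathcal H+\delta P\preceq(1+\delta/\ell)\mathcal H+6\delta I\preceq2\mathcal K .$$
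Now take $t=r$ and $s=-\mathcal K^{-1}g/2$ in (2). This gives $g^\top\mathcal K^{-1}g\le2\delta r^2$, so $\|\mathcal K^{-1}g\|\le r$.

It remains to check Algorithm 2. Step 2 changes $f$ on average by at most $-\gamma r^2/16+\rho r^3/6=-\gamma r^2/24$. Step 3 changes it by at most $-\epsilon r/64+\rho r^3/6\le-\epsilon r/80$.

In step 4 we have $\gamma\le2\delta$, so the inverted matrix is within $\delta/50$ of $\mathcal K$. The final step $s$ therefore has $\|s\|\le1.01r$. The output has gradient norm at most $6.02\,\delta\|s\|+\rho\|s\|^2/2\le7\delta r<\epsilon$. Its smallest Hessian eigenvalue is at least $-3\gamma/4-1.01\rho r\ge-\gamma$. ∎

## B The Hard Instance

This section and the next use the parameters of Lemma 4. Put $N=4^\lambda$, $N'=16^\lambda$ and $\Lambda=4Kl^2$. The variable is $w=(X_e,Y_e)_{e\le E}$ with $X_e,Y_e\in\mathbb R^{N'}$, and the initial point is $0$.

### B.1 Construction

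The following objects are drawn independently for each epoch $e$. We omit the index $e$ when it is clear.

**Hidden coordinates.** Draw uniform orthonormal frames in $\mathbb R^{N'}$ of sizes $lN$ and $3$. Let $x=(x_1,\dots,x_l)\in(\mathbb R^N)^l$ be the coordinates of $X$ in the first frame. Let $y\in\mathbb R^3$ be the coordinates of $Y$ in the second.

**Rotations.** For $t<l$, draw a Haar matrix $O_t\in SO(N)$ and standard Gaussian $N\times N$ matrices $W_{t,1},\dots,W_{t,n}$, with mean $\overline W_t$. With $\tau=256\sqrt{n/N}$, set
$$O_{t,i}=O_t+\tau(W_{t,i}-\overline W_t),$$
$$Q_i(x)=Kl^2\sum_{t<l}\big(\|x_t\|^2+\|x_{t+1}\|^2-2\langle x_{t+1},O_{t,i}x_t\rangle\big).$$
The mean of the $Q_i$ is $Q(x)=Kl^2\sum_t\|x_{t+1}-O_tx_t\|^2$, which lies in $[0,\Lambda\|x\|^2]$.

By Fact 3, except with probability $El2^ne^{-N/2}$,
$$\Big\|\sum_{i\in I}(W_{t,i}-\overline W_t)\Big\|\le3\sqrt{nN}\quad\text{for all }e,\ t\text{ and }I\subseteq[n].\tag{3}$$
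On this event $\|O_{t,i}\|=O(\sqrt n)$.

**Stages.** Draw a uniform orthonormal $3J$-frame $(B_{1,1},\dots,B_{J,1})$ in $\mathbb R^N$, with three columns per block. Put $B_{j,t+1}=O_tB_{j,t}$ and
$$c_{j,t}=B_{j,t}^\top x_t,\qquad p_j=\sqrt{3/l}\sum_{t\le l/3}c_{j,t},\qquad z_j=\sqrt{3/l}\sum_{t>2l/3}c_{j,t}.$$
The entries of all $p_j$ and $z_j$ are orthonormal coordinates of $x$. By Cauchy–Schwarz,
$$Q(x)\ge K\sum_j\|p_j-z_j\|^2.\tag{4}$$

**The chain.** Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le2$. Write $a\vee b=1-(1-a)(1-b)$, and let
$$h(t)=\omega\big(\sqrt{\omega^2+t^2}-\omega\big)\le m(t).$$
The *links* of the chain are, in order, the $J$ stages of epoch 1, the ramp of epoch 2, the $J$ stages of epoch 2, and so on. Each link has an entrance vector $p$ and a signal.

| Link | Entrance | Signal | Finished when |
|---|---|---|---|
| stage $(e,j)$ | $p_{e,j}$ | $\chi(\lVert z_{e,j}\rVert/s)$ | $\lVert z_{e,j}\rVert\ge3s$ |
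| ramp $e\ge2$ | $\pi_{3u}(y_e)$ | $\alpha_e=\chi(\lVert y_e\rVert/u)$ | $\lVert y_e\rVert\ge3u$ |

Set $\alpha_1=1$. Let $\sigma^-$ denote the signal of the preceding link, with $\sigma^-=1$ for the first link. Writing $x^e$ for the vector $x$ of epoch $e$, define
$$\begin{aligned}F_i(w)={}&\sum_e\Big[\Lambda\|X_e\|^2-\big(\alpha_e\vee\chi(\|x^e\|/u)\big)\big(\Lambda\|x^e\|^2-Q_{e,i}(x^e)\big)\Big]\\&-\sum_{\text{links}}\big(\sigma^-\vee\chi(\|p\|/s)\big)\,h(\|p\|)+2\sum_{\text{stages}}\chi\Big(\frac{\|z\|}{3s}\Big)h(\|z\|).\end{aligned}$$
Finally, let $\eta=1/(100u)$ and $R=C\sqrt n\,uE(J\omega+\Lambda u)$, and put
$$\widehat F_i(w)=F_i(\pi_R(w))+\tfrac\eta2\|w\|^2 .$$
We write $F$ and $\widehat F$ for the means over $i$.

### B.2 Properties

**Lemma 5.** *On the event (3), $\nabla^2\widehat F$ is $C_0$-Lipschitz and each $\nabla^2\widehat F_i$ is $C_0\rho'/\rho$-Lipschitz, for a universal $C_0\ge1$. Also $\|\nabla^2\widehat F_i\|=O(1+\sqrt n\Lambda)$, and*
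$$\widehat F(0)-\inf\widehat F\le74\big(EJm(s)+(E-1)m(u)\big).$$

**Proof.** Up to sign, a link term is
$$h(\|p\|)-(1-\sigma^-)\big(1-\chi(\|p\|/s)\big)h(\|p\|).$$
The function $h(\|p\|)$ has gradient norm at most $\min\{\|p\|,\omega\}$. Its second and third derivatives are $O(1)$, also after composition with $\pi_{3u}$. The product is supported on $\|p\|\le2s$, and the $j$-th derivatives of its cutoffs are $O(s^{-j})$. So each link term has second and third derivatives $O(1)$. The same holds for the terms of the last sum. Each coordinate block $p,z,y$ occurs in $O(1)$ terms, so these bounds also hold for the sums.

The term of epoch $e$ in the first sum equals the quadratic form $\Lambda(\|X\|^2-\|x\|^2)+Q_i(x)$ plus
$$(1-\alpha_e)\big(1-\chi(\|x\|/u)\big)\big(\Lambda\|x\|^2-Q_i(x)\big).\tag{5}$$
Expression (5) vanishes if $e=1$ or $\|x\|\ge2u$. Its second and third derivatives are $O(\sqrt n\Lambda)$ and $O(\sqrt n\Lambda/u)$. For the mean, the factor $\sqrt n$ is absent. When $E>1$ we have $\Lambda/u\le4/\nu$, and $\sqrt n/\nu\le\rho'/\rho$.

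Since $\nabla F_i(0)=0$, composition with $\pi_R$ changes these bounds by constant factors and adds $O((1+\sqrt n\Lambda)/R)=O(1)$ to the third derivative. This proves the derivative bounds.

For the gap, note that $\widehat F(0)=0$ and that the first sum in $F$ is at least $\sum_eQ_e$. Since $h(t)$ is concave in $t^2$ and $h(0)=0$,
$$h(\|p\|)\le2h(\|z\|)+2h(\|p-z\|)\le2h(\|z\|)+2m(s)+K\|p-z\|^2 .$$
By (4), each stage contributes at least $-2m(s)-2h(6s)\ge-74m(s)$. Each ramp contributes at least $-h(6u)\ge-36m(u)$. ∎

**Lemma 6.** *If $\|\nabla\widehat F(w)\|\le\omega/10$ and $\nabla^2\widehat F(w)\succeq-I/10$, then $\|w\|<R$ and every link is finished.*

**Proof.** By (5), $F$ is a positive semidefinite quadratic form plus a function with gradient norm $O(E(J\omega+\Lambda u))$. For $\|w\|\ge R$, the radial derivative of $\widehat F$ is therefore at least $\eta R-O(E(J\omega+\Lambda u))\ge\omega$. So $\|w\|<R$.

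Suppose some link is unfinished, and take the first one. All earlier signals equal $1$. We use two bounds: $h'(t)/t\ge1/\sqrt2$ for $t\le\omega$, and $h'(t)\ge\omega/\sqrt2$ for $t\ge\omega$.

*The link is a ramp.* As a function of $y$, locally and up to a constant,
$$\widehat F=\tfrac\eta2\|y\|^2-h(\|y\|)-\psi(\|y\|),$$
where $\psi$ is nondecreasing and constant near $0$. If $\|y\|\le\omega$, the curvature in a direction orthogonal to $y$ is at most $\eta-1/\sqrt2$. Otherwise the gradient norm is at least $\omega/\sqrt2-3\eta u$. Both contradict the hypothesis.

*The link is a stage.* As a function of its coordinates $c=(c_1,\dots,c_l)$, locally and up to a constant,
$$\widehat F=Kl^2\sum_t\|c_{t+1}-c_t\|^2+\tfrac\eta2\|c\|^2-h(\|p\|)-\psi(\|z\|).$$
Here $\psi$ comes from the next link. It is constant on $[0,s]$, and $0\le\psi'\le2h(2s)/s\le4\omega$.

For a unit $\xi\in\mathbb R^3$, consider the unit direction $v_\xi=(\xi,\dots,\xi)/\sqrt l$. It leaves the first sum unchanged and moves both $p$ and $z$ with velocity $\xi/\sqrt3$. If $\|p\|\le\omega$, choose $\xi$ orthogonal to $p$ and $z$. The curvature along $v_\xi$ is at most $\eta-1/(3\sqrt2)<-1/5$, a contradiction.

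So $\|p\|>\omega$. Write $c=\bar c+c^\perp$, where $\bar c$ is the projection onto constant sequences. The path Laplacian has spectral gap at least $4/l^2$, so
$$\tfrac\omega{10}\|c^\perp\|\ge\langle\nabla_c\widehat F,c^\perp\rangle\ge8K\|c^\perp\|^2-5\omega\|c^\perp\| .$$
Hence $\|c^\perp\|\le\omega/K=\max\{\omega,s\}/20$. This gives
$$\|p-z\|\le\max\{\omega,s\}/10,\qquad \|\bar c\|\le\sqrt3\,(\|z\|+\|c^\perp\|)\le6s\omega .$$
If $\psi'(\|z\|)>0$, then $\|z\|\ge s$. In that case $\|p-z\|\le\max\{\|p\|,\|z\|\}/10$, so $\langle p,z\rangle\ge0$. For $\xi=p/\|p\|$, the derivative along $v_\xi$ is therefore at most $-\omega/\sqrt6+6\eta s\omega<-\omega/3$. This is again a contradiction. ∎

## C Proof of Lemma 4

### C.1 An Idealized Interaction

Let $q=\lfloor n/4\rfloor+1$. We assign the algorithm's queries to epochs, stages and rounds. A round has $q$ queries, a stage has $k$ rounds, and an epoch has $J$ stages. An epoch ends early after its $q$-th Hessian query. Every completed epoch thus costs at least $q\min\{D,Jk\}$. The interaction ends after epoch $E$.

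During stage $j$ of epoch $e$, the following quantities are called *concealed*:

- $z_{e,j}$;
- $p_{e,j'}$ and $z_{e,j'}$ for $j'>j$;
- $x^{e'}$ and $y_{e'}$ for $e'>e$.

The *ideal oracle* answers with the function obtained from $\widehat F_i$ by substituting $0$ for them. Coordinates of a query $w$ always refer to $\pi_R(w)$, whose norm is at most $2R$. If every concealed quantity has norm below $1$, the ideal and true functions agree near $w$, because all the relevant cutoffs vanish.

**Lemma 7.** *With probability at least $9/10$, every concealed quantity has norm below $1$ at every query of the ideal interaction.*

**Proof.** Queries made before epoch $e'$ are independent of its frames. For them, $x^{e'}$ and $y_{e'}$ have expected squared norm $O(R^2lN/N')$.

Condition on the rotations and on the blocks $B_{j,1}$ with $j<j'$. Then $B_{j',1}$ is uniform in the orthogonal complement of those blocks, independently of the queries made before stage $j'$. For those queries, $p_{j'}$ and $z_{j'}$ have expected squared norm $O(R^2/N)$.

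It remains to treat $z_j$ during stage $j$ itself. Fix the epoch and the stage. Fix a column $b_1$ of $B_{j,1}$, and let $b_t$ be the corresponding column of $B_{j,t}$. For a query, put $\hat x_t=(O_{t-1}\cdots O_1)^\top x_t$, so that $\langle b_t,x_t\rangle=\langle b_1,\hat x_t\rangle$.

For $0\le a\le k$ let $t_a=(k+a)\lambda$, so $t_0=l/3$ and $t_k=2l/3$. Let $\mathcal V_a$ be spanned by

- the columns of $B_{j',1}$ for $j'<j$, and
- the vectors $\hat x_t$ with $t\ge t_a$, over all queries of this epoch through round $a$ of stage $j$.

Round $0$ means the time before the stage begins. Each $\mathcal V_a$ has dimension at most $\bar N=3J+lJkq\le N/2$.

Write $P_V$ for the orthogonal projection onto $V$, and put $\mu_a=\mathbb E\|P_{\mathcal V_a}b_1\|^2$. The independence above gives $\mu_0\le2\bar N/N$. In Section C.2 we prove
$$\mu_{a+1}\le\mu_a+\bar N\big(4^{-\lambda}+16\lambda/N\big)+El2^ne^{-N/2}.\tag{6}$$

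For a query in round $a$, the entry of $z_j$ belonging to this column is at most $2R\|P_{\mathcal V_a}b_1\|$ in absolute value. Apply Markov's inequality and take a union bound over all queries and concealed quantities. The failure probability is at most $4^{-\lambda}$ times a fixed polynomial in $nDT\omega\lambda$. This is below $1/10$ when the constant in $\lambda$ is large enough. ∎

### C.2 Proof of (6)

Call the indices $t_a\le t<t_{a+1}$ the *barrier*. Consider an observer who knows the algorithm's randomness and all random objects except this epoch's $O_t$ and $W_{t,i}$ in the barrier. The observer has two operations.

1. It chooses a barrier index $t$ and a vector $v$, and learns $v'=O_tv$. Alternatively it chooses $v'$ and learns $v=O_t^\top v'$. It then learns $O_{t,i}v$ and $O_{t,i}^\top v'$ for all $i$.
2. It chooses $i$ and learns the whole matrix $O_{t,i}$ for every barrier index $t$.

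**Simulation.** As each generator of $\mathcal V_a$ appears, the observer carries it through all barrier layers using operation 1. This supplies the frames of earlier stages and all products needed to answer gradient queries through round $a$. The frames that define $p_j$ lie in layers $t\le t_0$ and are already known. For Hessian queries, and for all queries in round $a+1$, the observer uses operation 2.

It stops when the last query point of round $a+1$ has been named, without answering that query. If the epoch ends before this round, then $\mathcal V_{a+1}\subseteq\mathcal V_a$ and there is no increase to bound.

The observer has answered at most $q-1$ Hessian queries of the epoch and at most $q-1$ queries of the round. So the set $I$ of indices used in operation 2 satisfies $|I|\le n/2$.

**The posterior.** Let $V_t=O_{t-1}\cdots O_1\mathcal V_a$. For each barrier index, the observer knows $O_t$ on $V_t$. What remains is the block $\widetilde O_t:V_t^\perp\to V_{t+1}^\perp$. In suitable bases it lies in $SO(N_0)$, where $N_0\ge N/2$.

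By rotational invariance, each use of operation 1 leaves the remaining rotation block Haar and the remaining Gaussian blocks independent of it. Operation 2 multiplies this law by a Gaussian likelihood. Adaptive choices add no further factor, since they are functions of earlier observations.

Given $\widetilde O_t$, each entry of the corresponding blocks $(\widetilde O_{t,i})_{i\in I}$ has covariance $\tau^2(\mathrm{Id}-\mathbf 1\mathbf 1^\top/n)$ across $i$. The Frobenius norm of $\widetilde O_t$ is constant. Therefore, given the observer's information, the $\widetilde O_t$ are independent. Their densities with respect to Haar measure are proportional to $\exp\operatorname{tr}(M_t^\top\widetilde O_t)$, where
$$M_t=\frac1{\tau^2(1-|I|/n)}\sum_{i\in I}\widetilde O_{t,i}.$$
On the event (3),
$$\|M_t\|\le2\big(n+3\tau\sqrt{nN}\big)/\tau^2\le N/32\le N_0/16 .$$
The matrices $M_t$ are known to the observer. We work on the event that they all satisfy this bound. Its complement accounts for the last term of (6).

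**Crossing the barrier.** Let $t'=t_{a+1}$. The observer knows $b_{t_a}$ and the space $V'=O_{t'-1}\cdots O_1\mathcal V_{a+1}$. Choose a known space $W\perp V_{t'}$ of dimension at most $\bar N$ with $V'\subseteq V_{t'}\oplus W$. Then
$$\|P_{\mathcal V_{a+1}}b_1\|^2\le\|P_{\mathcal V_a}b_1\|^2+\|P_Wb_{t'}\|^2 .$$
For a known unit vector $\xi\in W$,
$$\langle\xi,b_{t'}\rangle=\big\langle\xi,\ \widetilde O_{t'-1}\cdots\widetilde O_{t_a}P_{V_{t_a}^\perp}b_{t_a}\big\rangle .$$
Integrate out the $\lambda$ independent factors from left to right, using Lemma 8. Each factor replaces the test vector by one of at most half its norm, and adds at most $16/N$ to the second moment. The conditional second moment is therefore at most $4^{-\lambda}+16\lambda/N$. Summing over an orthonormal basis of $W$ proves (6). ∎

### C.3 Rescaling

Set $r_0=10C_0\gamma/\rho$ and $f_i(x)=10\gamma r_0^2\,\widehat F_i(x/r_0)$. By Lemma 5, on the event (3) these functions satisfy Assumption 1, provided $c$ in Lemma 4 is small enough. The dimension $2EN'$ and the ratio $L/\gamma$ are polynomial in $nDT\omega$. If $x$ is $(\epsilon,\gamma)$-stationary, then $w=x/r_0$ meets the hypothesis of Lemma 6, so $\|z_{E,J}\|\ge3s$.

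Suppose an algorithm has cost less than $Eq\min\{D,Jk\}$, and count its output as one more gradient query. All its queries then fall within the $E$ epochs. On the event of Lemma 7, the true and ideal interactions coincide by induction, and the output has $\|z_{E,J}\|<1$.

Thus, with probability at least $4/5$, the instance is admissible and the algorithm fails. Some fixed admissible instance therefore makes it fail with probability above $1/3$. Since $q\ge n/4$, Lemma 4 follows. ∎

## D Tools

**Fact 1** (matrix Hoeffding; Tropp, 2012). Take $b$ i.i.d. vectors in $\mathbb R^d$, or symmetric $d\times d$ matrices, each of norm at most $B$. With probability $1-p$, their average is within $CB\sqrt{\log(2d/p)/b}$ of its expectation.

**Fact 2** (Allen-Zhu and Li, 2018, Theorem 5). Let $G=\frac1n\sum_iG_i$, where each $G_i$ is $\ell$-smooth and has a Lipschitz Hessian with a known constant. Given $x$, $\delta$ and $p$, Neon2$^{\rm finite}$ uses $\widetilde O(n+n^{3/4}\sqrt{\ell/\delta})$ component gradients. With probability $1-p$, it either returns a unit $v$ with $v^\top\nabla^2G(x)v\le-\delta/2$, or returns $\bot$ and $\nabla^2G(x)\succeq-\delta I$.

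**Fact 3** (Davidson and Szarek, 2001). An $N\times N$ standard Gaussian matrix has norm at most $3\sqrt N$ with probability at least $1-e^{-N/2}$.

**Fact 4** (Bakry–Émery; see Anderson et al., 2010, Section 4.4). With the Frobenius metric, $SO(N)$ has Ricci curvature $(N-2)/4$. If $\mathrm{Ric}+\mathrm{Hess}\,\Phi\succeq\kappa>0$, then the probability measure proportional to $e^{-\Phi}$ satisfies $\operatorname{Var}\psi\le\kappa^{-1}\mathbb E\|\nabla\psi\|^2$ for all smooth $\psi$.

**Lemma 8.** *Let $O\in SO(N)$, $N\ge8$, have density proportional to $\exp\operatorname{tr}(M^\top O)$, where $\|M\|\le N/16$. Then $\|\mathbb EO\|\le1/2$, and $\operatorname{Var}\langle\xi,Ob\rangle\le8/N$ whenever $\|\xi\|,\|b\|\le1$.*

**Proof.** Along a geodesic $Oe^{tZ}$, the second derivative of the exponent at $t=0$ is $\operatorname{tr}(M^\top OZ^2)$. Its absolute value is at most $\|M\|\|Z\|_F^2$. So Fact 4 applies with $\kappa=N/8$ and gives the variance bound.

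For the mean, let $\xi$ and $b$ be unit vectors. Take a unit $v\perp\xi$ and put $Z=v\xi^\top-\xi v^\top$. Haar measure is invariant under $O\mapsto e^{tZ}O$. Differentiating the integral of $\langle v,Ob\rangle\exp\operatorname{tr}(M^\top O)$ along this map gives
$$\mathbb E\langle\xi,Ob\rangle=-\mathbb E\big[\langle v,Ob\rangle\,\langle v,(MO^\top-OM^\top)\xi\rangle\big].$$
Sum over an orthonormal basis of $\xi^\perp$ and apply Cauchy–Schwarz. This yields $(N-1)\,|\mathbb E\langle\xi,Ob\rangle|\le2\|M\|$, so $\|\mathbb EO\|\le1/2$. ∎
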